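# Too Small to Boost? Sharp Rates and a Critical Weak Learner Size for Compositional Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural boosting replaces one large network by a sum of small networks trained in sequence. We determine the cost of this replacement for targets on $[0,1]^d$ that are compositions of $s$-smooth functions of $t$ variables. A single network reaches accuracy $\varepsilon$ with about $P=\varepsilon^{-t/s}$ weights and $P/\varepsilon^2$ samples. We show that variable projection boosting (`VPBoost`), with accurately trained weak learners of size $p\le P$, needs
$$M=\frac Pp\,\max\Big\{1,\frac{P^{1/s}}p\Big\}^{d/t-1}$$
rounds and $pM/\varepsilon^2$ samples in the worst case. The bounds match up to logarithms once $M$ exceeds a fixed power of $1/\varepsilon$ that does not depend on $d$. The lower bound on rounds holds for every training method and regularization schedule, and the lower bound on samples holds for every stopping rule. Boosting therefore avoids the curse of dimensionality only when its learners reach the critical size $P^{1/s}$. For a fixed architecture in high dimension, the best squared test error has order $N^{-2s/(2s+d_\star)}$, up to logarithms, where $d_\star=t+(d-t)/s$.

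## 1 Introduction

A leading explanation for the success of deep networks in high dimensions is that many targets are built by composing simple maps. Large networks are expensive to train, and boosting offers a way around the expense: fit a small network to the current residual, freeze it, and repeat.

`VPBoost` (Chowdhary, Newman and Verma, 2026) does this for separable networks, computing each linear head by variable projection (VarPro). Its authors prove convergence to a stationary point of the training loss under an alignment assumption. They leave open what controls the test error, and how the number of learners trades against their expressivity. Both questions come down to whether many small networks can do the work of one large network.

We answer this for the standard class of compositional targets. Our contributions are the following.

- **A Law for Ensemble Size (Theorem 6):** We prove upper and lower bounds on the number of rounds as a function of the weak learner size. No weak learning condition is assumed.
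- **A Law for Sample Size (Theorem 7):** We prove corresponding bounds on the test error under noise. The lower bound holds at all rounds simultaneously.
- **An Effective Dimension (Corollary 8):** Boosting a fixed architecture, such as a small tanh network, behaves as if the dimension were $t+(d-t)/s$. For Lipschitz components this is $d$, so compositional structure gives no gain.
- **A Critical Size (Section 4.4):** The exponents are independent of $d$ for learners of size $P^{1/s}$. They grow linearly in $d$ for every smaller power of $P$.

Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 gives the assumptions, four lemmas and the main results. Section 5 concludes, and the appendices contain the remaining proofs.

### 1.1 Literature Review

**Theoretical Guarantees for Boosting.** Under an edge condition, Zozoulenko et al. (2026) obtain training rates for regularized Newton boosting. Without one, rates are known for targets of bounded variation norm and for interpolation classes (DeVore and Temlyakov, 1996; Livshits, 2004; Barron et al., 2008; Klusowski and Siegel, 2023). Lemma 5 adapts the argument of DeVore and Temlyakov and uses Livshits's observation that pure greedy methods lose nothing on sufficiently rough classes. Ki and Guntuboyina (2026) give near-minimax rates for least squares over the XGBoost function class. Alon et al. (2021) and da Cunha et al. (2026) study which labelings can be expressed by boosting a VC class.

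**Learning Compositional Functions.** A single network attains a rate governed by $t$ (Bauer and Kohler, 2019; Schmidt-Hieber, 2020; Kohler and Langer, 2021). Wavelet series estimators (Schmidt-Hieber, 2020) and Gaussian processes (Giordano et al., 2022) do not. Those lower bounds rely on a fixed basis or on linearity, and do not cover methods that learn their features.

**Separations from Additive Models.** Two works are closest to ours. Parkinson et al. (2024) separate the sample complexities of norm-regularized networks of depths two and three. We borrow their idea that a method able to fit the sample cheaply never builds the expensive function it needs. Elbrächter and Petersen (2026) use rank-one functions to separate networks from sparse approximation in dictionaries with a lower Riesz bound, under polynomial depth search. Our hard target also contains a rank-one pattern. Our weak learners, however, may themselves be deep, may have unbounded weights, and satisfy no Riesz bound.

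To our knowledge, the exponent $d_\star$, the critical size and the matching bounds are new. Table 1 compares the rates.

| Method | Dimension $D$ in the rate $N^{-2s/(2s+D)}$ | Source |
|---|---|---|
| Using smoothness alone | $d$ | Stone (1982) |
| One network of growing size | $t$ | Schmidt-Hieber (2020) |
| Boosting a fixed network, $d$ large | $t+(d-t)/s$ | Corollary 8 |

*Table 1: Squared test error on compositional targets, up to logarithms.*

## 2 Background

Let $\mu$ be a probability measure on $[0,1]^d$ and let $f$ be the target. We consider two settings.

- In the *population setting*, the data are $y=f$ and $\|\cdot\|$ is the norm of $L^2(\mu)$.
- In the *sample setting*, $y_i=f(x_i)+\xi_i$ for $i\le N$, where the $x_i\sim\mu$ and $\xi_i\sim\mathcal N(0,1)$ are independent. Training uses the empirical norm $\|\cdot\|=\|\cdot\|_N$, and $\mu_N$ is the empirical measure.

The test error of a predictor $F$ is $\|TF-f\|_\mu$, where $T$ truncates to $[-1,1]$. Our targets satisfy $|f|\le1$, so lower bounds on this error also hold without truncation.

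### 2.1 Compositional Targets

Fix $s\ge1$ and integers $d,t,Q$ such that $t$ divides $d$ and $Q\ge d/t$. The unit ball of $C^s(\mathbb R^t)$ consists of functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by one, the highest ones being $(s-\lceil s\rceil+1)$-Hölder with constant one.

The class $\mathcal G$ consists of the functions $f=u_Q$ computed by
$$u_v(x)=g_v\big(\mathbf B_v\,(x,u_1(x),\dots,u_{v-1}(x))\big),\qquad v=1,\dots,Q,$$
where $g_v$ lies in this unit ball and $\mathbf B_v\in[-1,1]^{t\times(d+v-1)}$. We call $v$ a *node* and the argument of $g_v$ its *input*. Already $t=1$ covers single-index models, additive models with an unknown link, and Kolmogorov–Arnold networks with smooth edges.

### 2.2 Separable Weak Learners

The weak learners form a class $\mathcal H=\{x\mapsto A_\theta(x)\mathbf w\}$, where each featurizer $A_\theta:[0,1]^d\to\mathbb R^{1\times n_w}$ is bounded and $\mathbf w\in\mathbb R^{n_w}$ is arbitrary. The bound need not be uniform in $\theta$. The class is closed under scalar multiplication. We make the usual measurability assumptions.

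A *circuit* is an acyclic computation whose gates are affine combinations, products of two values, and thresholds $u\mapsto\mathbf 1\{u>0\}$. Its size is its number of wires.

### 2.3 A Note on Notation

For $\rho\in(0,1]$ put
$$M(\rho,p)=\max\{1,\rho^{-t/s}/p\}\cdot\max\{1,\rho^{-t/s^2}/p\}^{d/t-1}.$$
Then $M(1,p)=1$, and $\log M(\rho,p)$ is a convex function of $\log(1/\rho)$ with slopes in $[0,d/s]$. We abbreviate
$$P=\varepsilon^{-t/s},\qquad M=M(\varepsilon,p),\qquad \Lambda=\log(1/\varepsilon),\qquad d_\star=t+(d-t)/s.$$
Throughout, $\varepsilon\le\varepsilon_0$ and $p\le P$. The positive constants $c,C,\varepsilon_0$ may change from line to line. They depend only on $d,t,s,Q$ and on the constants $C_0,\tau$ of Section 4.1. We write $a\lesssim b$ for $a\le Cb$, and $a\preceq b$ for $a\le\Lambda^Cb$. The Lebesgue measure of $E$ is $|E|$.

## 3 `VPBoost` for Least Squares

For the squared loss, the quadratic model of `VPBoost` is exact, so the trust-region test accepts every nonzero step. Start from $f^{(0)}=0$. At round $m$, a training procedure chooses $\theta^{(m)}$, and VarPro computes
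$$\mathbf w^{(m)}\in\arg\min_{\mathbf w}\ \|r^{(m)}-A_{\theta^{(m)}}\mathbf w\|^2+\lambda^{(m)}\|\mathbf w\|^2,\qquad r^{(m)}=y-f^{(m)},$$
with $\lambda^{(m)}\ge0$. The learner $h^{(m)}=A_{\theta^{(m)}}\mathbf w^{(m)}$ is then added to the ensemble. Write
$$\Delta^{(m)}=\|r^{(m)}\|^2-\|r^{(m+1)}\|^2 .$$

**Lemma 1 (VarPro Energy Identity).** *For every $\theta^{(m)}$ and $\lambda^{(m)}$, we have $\Delta^{(m)}=\|h^{(m)}\|^2+2\lambda^{(m)}\|\mathbf w^{(m)}\|^2$.*

*Proof.* The normal equations give $\langle r^{(m)},h^{(m)}\rangle=\|h^{(m)}\|^2+\lambda^{(m)}\|\mathbf w^{(m)}\|^2$. Substitute this into $\Delta^{(m)}=2\langle r^{(m)},h^{(m)}\rangle-\|h^{(m)}\|^2$. ∎

Accordingly, a *run* is any sequence $f^{(m+1)}=f^{(m)}+h^{(m)}$ with $f^{(0)}=0$, $h^{(m)}\in\mathcal H$ and $\|h^{(m)}\|^2\le\Delta^{(m)}$. This covers every training procedure, every regularization schedule, and every additional learning rate in $[0,1]$. By the Cauchy–Schwarz inequality, each run satisfies
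$$\sum_{i<m}\|h^{(i)}\|\le\Big(m\big(\|y\|^2-\|r^{(m)}\|^2\big)\Big)^{1/2}.\tag{3.1}$$

## 4 `VPBoost` Rate Analysis

Section 4.1 states the assumptions. Section 4.2 builds a target that is nearly orthogonal to every weak learner. Section 4.3 shows that no target is substantially harder. Section 4.4 states the rates.

### 4.1 Assumptions for the Rate Analysis

Let $p_0$ and $L_0$ be sufficiently large constants depending on $d,t,s,Q$.

**Assumption 1 (Weak Learners of Size $p\ge p_0$).**

- **(W1) Capacity:** The pseudodimension of $\mathcal H$ is at most $V=\lceil C_0\,p\log(2p)\rceil$.
- **(W2) Expressivity:** For every probability measure $\nu$ on $[0,1]^d$, the closure of $\mathcal H$ in $L^2(\nu)$ contains all circuits of size at most $p$ and depth at most $L_0$.

Appendix A.1 verifies both conditions for two families. The first is any sufficiently large fixed tanh network, with $p=p_0$. The second is the family of networks with activation $\max\{u,0\}^k$, $k\ge2$, bounded depth and $O(p)$ weights.

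**Assumption 2 (Training Accuracy).** A run is *accurate* if, for a fixed $\tau\in(0,1]$ and all $m$,
$$\Delta^{(m)}\ge\tau c_m^2,\qquad c_m=\sup_{h\in\mathcal H,\ \|h\|>0}\frac{\langle r^{(m)},h\rangle}{\|h\|}.$$

The number $c_m^2$ is the supremum of the decreases that one weak learner can achieve. For any $\tau<1$, the assumption holds when $\theta^{(m)}$ is close enough to optimal and $\lambda^{(m)}$ is small enough relative to the features. It concerns only the optimizer and places no lower bound on $c_m$. We set
$$K=2+10/\sqrt\tau .$$

### 4.2 A Target That No Weak Learner Aligns With

Let $\mathcal E=\{\{h>1\}:h\in\mathcal H\}$. This family contains the sets $\{\pm h>u\}$ for all $u>0$. Under (W1), its VC dimension is at most $V$.

**Lemma 2 (Hard Target).** *Under (W1), there are $f\in\mathcal G$ and a function $\varphi$ with $\|f\|_\infty\lesssim\varepsilon$, $\|\varphi\|_\infty\le1$ and $\int f\varphi\,dx=4\varepsilon$, such that*
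$$\Big|\int_E\varphi\,dx\Big|\preceq M^{-1/2}|E|^{1/2}\qquad\text{for all }E\in\mathcal E .$$

*Proof.* The outer function turns small inner shifts into sign changes. The difficulties of the blocks of variables then multiply, as in the XOR lemmas of complexity theory.

**Step 1: Construction.** Split $x=(x^1,\dots,x^b)$ into $b=d/t$ blocks of length $t$. Put
$$a=8\cdot4^d\varepsilon,\qquad n_1=\lfloor ca^{-1/s}\rfloor,\qquad n_2=\dots=n_b=\lfloor cn_1^{1/s}\rfloor,\qquad\sigma=\frac1{4bn_1}.$$
Fix a smooth $\psi:\mathbb R^t\to[0,1]$ that is supported in $(0,1)^t$ and equals one on $[\frac14,\frac34]^t$. For signs $\omega^i_k$, indexed by $k\in\{0,\dots,n_i-1\}^t$, define
$$G_1(z)=a\cos(\pi z_1/\sigma)\sum_k\omega^1_k\,\psi(n_1z-k),\qquad G_i(z)=\sigma\sum_k\frac{1-\omega_k^i}2\,\psi(n_iz-k)\quad(i\ge2).$$
Their $C^s$ norms are $O(an_1^s)$ and $O(\sigma n_i^s)$, hence at most one for small $c$. With $e_1$ the first coordinate vector,
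$$f(x)=G_1\Big(x^1+e_1\sum_{i\ge2}G_i(x^i)\Big)$$
therefore belongs to $\mathcal G$, and $|f|\le a$.

For $\mathbf k=(k_1,\dots,k_b)$, let $\Omega_{\mathbf k}$ be the box on which $n_ix^i-k_i\in[\frac14,\frac12]^t$ for all $i$. The union $\Omega$ of these boxes has measure $4^{-d}$. On $\Omega_{\mathbf k}$, the inner sum equals $\sigma$ times the number of negative signs among $\omega^2_{k_2},\dots,\omega^b_{k_b}$. This shift is less than $1/(4n_1)$, so the bump in $G_1$ still equals one. Hence
$$f(x)=a\cos(\pi x_1/\sigma)\prod_{i=1}^b\omega^i_{k_i}\qquad\text{on }\Omega_{\mathbf k}.$$
Set $\varphi=\mathbf 1_\Omega f/a$. The first side of each box has length $b\sigma$, so $\int f\varphi=a4^{-d}/2=4\varepsilon$.

**Step 2: One set.** Choose the signs independently and uniformly. For a measurable set $E$,
$$\int_E\varphi=\sum_{\mathbf k}a_{\mathbf k}\prod_i\omega^i_{k_i},\qquad \sum_{\mathbf k}a_{\mathbf k}^2\le|E|\prod_in_i^{-t},$$
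where the deterministic coefficients satisfy $|a_{\mathbf k}|\le|E\cap\Omega_{\mathbf k}|$.

Let $q\ge2$, and let $\omega_1,\dots,\omega_n$ be uniform signs, independent of each other and of random variables $X_1,\dots,X_n$. The Khintchine, Minkowski and Cauchy–Schwarz inequalities give
$$\Big\|\sum_k\omega_kX_k\Big\|_{L^q}^2\le\min\{q,n\}\sum_k\|X_k\|_{L^q}^2 .$$
Applying this to each block in turn yields
$$\Big\|\int_E\varphi\Big\|_{L^q}\le\gamma|E|^{1/2},\qquad\gamma^2=\prod_{i=1}^b\min\{1,q/n_i^t\}.$$
By Markov's inequality, $|\int_E\varphi|\le e\gamma|E|^{1/2}$ with probability at least $1-e^{-q}$.

**Step 3: All sets.** Put $\zeta=n_1^{-d}\le\gamma^2$. By (F1) in Appendix A.2, $\mathcal E$ has a $\zeta$-net for the distance $|E\triangle E'|$ with fewer than $e^q$ members, where $q=CV\Lambda$. Fix signs for which the bound of Step 2 holds on the whole net. Every $E\in\mathcal E$ then satisfies
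$$\Big|\int_E\varphi\Big|\le e\gamma(|E|+\zeta)^{1/2}+\zeta .$$
This is at most $7\gamma|E|^{1/2}$ if $|E|\ge\gamma^2$. Otherwise $|\int_E\varphi|\le|E|\le\gamma|E|^{1/2}$.

Finally, $q\preceq p$, $n_1^t\asymp P$ and $n_i^t\asymp P^{1/s}$ for $i\ge2$. Thus $\gamma^2\preceq1/M$. ∎

**Lemma 3 (From Sets to Learners).** *Let $\nu$ be a probability measure, $|\varphi|\le1$ and $0<\gamma\le1$. If $|\int_E\varphi\,d\nu|\le\gamma\,\nu(E)^{1/2}$ for all $E\in\mathcal E$, then*
$$|\langle h,\varphi\rangle_\nu|\le2\gamma\big(2+\log(1/\gamma)\big)\|h\|_\nu\qquad\text{for all }h\in\mathcal H .$$

*Proof.* Let $\|h\|_\nu=1$, so that $\nu(|h|>u)\le\min\{1,u^{-2}\}$. The layer cake formula, applied to the positive and negative parts of $h$, gives
$$|\langle h,\varphi\rangle_\nu|\le2\int_0^\infty\min\{\gamma,\gamma/u,u^{-2}\}\,du=2\gamma\big(2+\log(1/\gamma)\big).\qquad∎$$

The hypothesis always holds with $\gamma=1$. Lemmas 2 and 3 therefore give, for Lebesgue measure,
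$$|\langle h,\varphi\rangle|\preceq M^{-1/2}\|h\|_{L^2}\qquad\text{for all }h\in\mathcal H.\tag{4.1}$$

### 4.3 Localized Decomposition and Greedy Progress

Given a measure $\nu$, let $\|F\|_{\rm var}$ be the infimum of $\sum_l\|h_l\|_\nu$ over finite decompositions $F=\sum_lh_l$ with each $h_l$ in the closure of $\mathcal H$.

The next lemma explains the exponent $d_\star$. When one node is resolved at scale $\delta$, its input must be known to accuracy $\delta$. A polynomial provides this on a cube of side $\delta^{1/s}$. There are $\delta^{-d/s}$ such cubes, and the node's grid cuts each into $(\delta^{1/s}/\delta)^t$ pieces. The total is $\delta^{-d_\star}$. The work lies in treating several finely resolved nodes at once, for which we use mixed differences as in sparse grids (Smolyak, 1963).

**Lemma 4 (Localized Decomposition).** *Assume (W2). For every $f\in\mathcal G$ and $\rho\in(0,1]$, there is a function $F_\rho$ with $\|f-F_\rho\|_\infty\le\rho$ such that, for every probability measure $\nu$,*
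$$\|F_\rho\|_{\rm var}\lesssim\log^C(e/\rho)\,\big(1+\rho\,M(\rho,p)^{1/2}\big).$$

*Proof.* **Step 1: Splines.** Fix a spline order larger than $s+Q+2$. By quasi-interpolation (de Boor and Fix, 1973), for each $j\ge0$ there is a combination $g_{v,j}$ of tensor-product B-splines on the grid $2^{-j}\mathbb Z^t$ with $\|g_v-g_{v,j}\|_\infty\lesssim2^{-js}$.

On each grid cube, $g_{v,j}$ is a polynomial within $O(2^{-j})$ of a constant, and $g_{v,j}-g_{v,j-1}$ is a polynomial of size $O(2^{-js})$. Markov's inequality for polynomials gives
$$\begin{aligned}\|\partial^\alpha g_{v,j}\|_\infty&\lesssim2^{j(|\alpha|-1)}&&(1\le|\alpha|\le Q),\\ \|\partial^\alpha(g_{v,j}-g_{v,j-1})\|_\infty&\lesssim2^{j(|\alpha|-s)}&&(0\le|\alpha|\le Q).\end{aligned}\tag{4.2}$$
For $\mathbf j=(j_1,\dots,j_Q)$, let $F[\mathbf j]$ be the composition with $g_{v,j_v}$ in place of $g_v$. Since the $g_v$ are Lipschitz, $\|f-F[J,\dots,J]\|_\infty\le\rho/2$ for some $J\asymp\log(e/\rho)$.

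**Step 2: Telescoping.** Let $D_v$ be the backward difference in $j_v$. Pass from $(0,\dots,0)$ to $(J,\dots,J)$ by raising the coordinates cyclically. Each increment has the form $D_{v_*}F$, evaluated where $j_{v_*}=j$ and all other levels lie in $\{j-1,j\}$. In this increment, telescope every other coordinate down to the level
$$i=\lceil j/s\rceil-1\in[0,j-1].$$
This writes $F[J,\dots,J]-F[0,\dots,0]$ as a sum of $O(J^Q)$ terms
$$U=\Big(\prod_{v\in I}D_v\Big)F[\mathbf j].$$
Here $v_*\in I$ and $j_{v_*}=j$. Moreover, $i<j_v\le j$ for $v\in I$, and $j_v=i$ for $v\notin I$. The function $F[0,\dots,0]$ is a bounded circuit of bounded size.

Fix a term $U$ and set
$$\delta=2^{-j},\qquad\eta=2^{-i}\asymp\delta^{1/s},\qquad R=\prod_{v\in I\setminus\{v_*\}}2^{j_v-i},\qquad a=(\delta/R)^s .$$

**Step 3: The term satisfies $\|U\|_\infty\lesssim a$.** For $\vartheta\in[0,1]^I$, use the function $g_{v,j_v-1}+\vartheta_v(g_{v,j_v}-g_{v,j_v-1})$ at each node $v\in I$. Call the resulting node outputs $u_v^\vartheta$. Write $\partial_{I'}=\prod_{l\in I'}\partial/\partial\vartheta_l$. We claim that, for nonempty $I'\subseteq I$,
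$$|\partial_{I'}u_v^\vartheta(x)|\lesssim\delta\prod_{l\in I'}\frac{2^{-j_ls}}\delta .\tag{4.3}$$

We use induction on $v$. The chain rule produces two kinds of terms.

- A derivative of order $n\ge1$ of the node function is multiplied by $n$ derivatives of its input, indexed by a partition of $I'$. By (4.2), the first factor is $O(\delta^{1-n})$.
- If $v\in I'$, a derivative of order $n\ge0$ of $g_{v,j_v}-g_{v,j_v-1}$ is multiplied by $n$ derivatives of the input, indexed by a partition of $I'\setminus\{v\}$. The first factor is $O(2^{-j_vs}\delta^{-n})$.

By the induction hypothesis, the $n$ input derivatives contribute $\delta^n$ times the product of $2^{-j_ls}/\delta$ over their indices. Both kinds of terms thus satisfy (4.3).

Now $U=\int_{[0,1]^I}\partial_Iu_Q^\vartheta\,d\vartheta$. In (4.3) with $I'=I$, the leading $\delta$ and the factor for $v_*$ combine to $\delta^s$. Every other factor is $O(2^{-(j_l-i)s})$. Hence $\|U\|_\infty\lesssim\delta^sR^{-s}=a$.

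**Step 4: A partition into $O(M(a,p))$ cells.** Let $\ell=\lfloor cp^{1/t}\rfloor\ge1$ and $\eta'=\min\{1,\ell\eta\}$. Let $z_v(x)$ be the input of node $v$ in $F[\mathbf j]$. By (4.2), $z_v$ has Lipschitz constant $O(1)$.

Partition the domain by a grid of cubes of side $\eta'$. For each $v$, partition $\mathbb R^t$ into boxes of side $\ell2^{-j_v}$. A *cell* consists of the points $x$ of one cube for which each $z_v(x)$ lies in a prescribed box. The number of nonempty cells is at most
$$C\eta'^{-d}\prod_v\big(1+\eta'2^{j_v}/\ell\big)^t .$$

If $\ell\delta\ge1$, this is $O(1)$. Suppose $\ell\delta<1$, so that $\eta'\ge\ell\delta$. The nodes outside $I$ contribute $O(1)$, those in $I\setminus\{v_*\}$ together contribute $O(R^t)$, and $v_*$ contributes $O((\eta'/(\ell\delta))^t)$. The count is therefore at most a constant times
$$\frac{(R/\delta)^t}{\ell^t}\,\eta'^{-(d-t)}\asymp\frac{a^{-t/s}}p\max\Big\{1,\frac{\delta^{-t/s}}p\Big\}^{d/t-1}\le M(a,p),$$
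where the last step uses $a\le\delta^s$.

**Step 5: On each cell, $U$ is one weak learner.** The term $U$ is a signed sum of $2^{|I|}$ compositions, one for each $\vartheta\in\{0,1\}^I$. Apply (4.3) to singletons and note that $2^{-j_ls}\le\delta$ for $l\in I$. It follows that, in each of these compositions, the input of node $v$ is within $C\delta$ of $z_v(x)$.

Fix a cell. At node $v$, keep only the B-splines whose supports meet the $C\delta$-neighborhood of the prescribed box. There are $O(\ell^t)$ of them, and each is a circuit of bounded size. By induction on $v$, this pruning changes none of the compositions on the cell.

Membership in the cell can also be tested with the pruned version of $F[\mathbf j]$. If some true input misses its box, the first such input is computed correctly, and the test fails there. Thus $U\mathbf 1_{\rm cell}$ is a circuit of bounded depth and size $O(\ell^t)$. The size is at most $p$ when $c$ is small and $p_0$ is large.

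**Step 6: Summation.** The cells are disjoint, so (W2) and the Cauchy–Schwarz inequality give
$$\|U\|_{\rm var}\le\|U\|_\infty\sum_{\rm cells}\nu({\rm cell})^{1/2}\lesssim a\,M(a,p)^{1/2}.$$
Define $F_\rho$ by deleting from $F[J,\dots,J]$ all terms with $a<\rho':=c\rho J^{-Q}$. For small $c$, this changes the function by at most $\rho/2$. By log-convexity, $aM(a,p)^{1/2}$ is maximized over $[\rho',1]$ at an endpoint. Finally, $M(\rho',p)\le(\rho/\rho')^{d/s}M(\rho,p)$. Summing over the $O(J^Q)$ terms proves the lemma. ∎

In either setting, write $e(F)=\|y-F\|^2-\|y-f\|^2$ for the excess loss.

**Lemma 5 (Greedy Progress).** *Assume (W2) and let $f\in\mathcal G$. Suppose that $e(0)\le5$ and that $e(F_\rho)\le3\rho^2$ for each power of two $\rho\in[\varepsilon/8,1]$. Then every accurate run has $e(f^{(m)})\le\varepsilon^2$ for all $m\ge\Lambda^C(M+\varepsilon^{-K})$.*

*Proof.* Put $k=5/\sqrt\tau$, $e_m=e(f^{(m)})$ and $S_m=\sum_{i<m}\|h^{(i)}\|$. The sequence $e_m$ is nonincreasing, with $e_m-e_{m+1}=\Delta^{(m)}$. Consider a round with $e_{m+1}>\varepsilon^2$.

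Choose a power of two $\rho\in(\sqrt{e_m}/8,\sqrt{e_m}/4]$. Then $e(F_\rho)\le e_m/5$. Lemma 4 and the log-convexity of $\rho^{k+1}M(\rho,p)^{1/2}$ in $\log\rho$ give
$$\|F_\rho\|_{\rm var}\le We_m^{-k/2},\qquad W=\Lambda^C\big(1+\varepsilon^{k+1}M^{1/2}\big).$$
By convexity of the loss,
$$\tfrac45e_m\le2\langle r^{(m)},F_\rho-f^{(m)}\rangle\le2c_m\big(We_m^{-k/2}+S_m\big).\tag{4.4}$$

The bounds $\Delta^{(m)}\ge\tau c_m^2$ and $\Delta^{(m)}\ge\|h^{(m)}\|^2$ imply $\Delta^{(m)}\ge\sqrt\tau\,c_m\|h^{(m)}\|$. With $q_m=\Delta^{(m)}/e_m$, inequality (4.4) then yields
$$\|h^{(m)}\|\le\tfrac k2q_m\big(We_m^{-k/2}+S_m\big).$$
The quantity $Z_m=S_me_m^{k/2}$ consequently satisfies
$$Z_{m+1}\le(1-q_m)^{k/2}\big[(1+\tfrac k2q_m)Z_m+\tfrac k2q_mW\big]\le Z_m+\tfrac k2q_mW .$$
Since $Z_0=0$ and $\sum_{i<m}q_i\le\log(e_0/e_m)\lesssim\Lambda$, we obtain $Z_m\lesssim W\Lambda$.

Returning to (4.4), we find $\Delta^{(m)}\ge\tau c_m^2\gtrsim e_m^{2+k}/(W\Lambda)^2$. Hence
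$$e_{m+1}^{-1-k}-e_m^{-1-k}\ge\Delta^{(m)}e_m^{-2-k}\gtrsim(W\Lambda)^{-2}.$$
The number of such rounds is at most $C(W\Lambda)^2\varepsilon^{-2-2k}\preceq\varepsilon^{-K}+M$. ∎

### 4.4 Sharp Rates for `VPBoost`

Let $m_\varepsilon=\lceil\Lambda^C(M+\varepsilon^{-K})\rceil$ for a sufficiently large $C$.

**Theorem 6 (Number of Rounds).** *Consider the population setting.*

*(a) Assume (W1) and let $\mu$ be uniform. There is $f\in\mathcal G$ such that, in every run, $\|f^{(m)}-f\|_\mu\le\varepsilon$ implies $m\ge M/\Lambda^C$.*

*(b) Assume (W2). For every $\mu$ and $f\in\mathcal G$, every accurate run has $\|f^{(m_\varepsilon)}-f\|_\mu\le\varepsilon$.*

*Proof.* (a) Take $f$ and $\varphi$ from Lemma 2. If $\|f^{(m)}-f\|_\mu\le\varepsilon$, then (4.1) and (3.1) give
$$3\varepsilon\le\langle f^{(m)},\varphi\rangle\preceq M^{-1/2}\sqrt m\,\|f\|\lesssim\varepsilon\sqrt{m/M}.$$
(b) Here $e(F)=\|F-f\|^2$, so Lemma 5 applies. ∎

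**Theorem 7 (Number of Samples).** *Consider the sample setting and assume (W1) and (W2).*

*(a) Suppose $\varepsilon^{-2}\le N\le pM/(\varepsilon^2\Lambda^C)$. There are $\mu$ and $f\in\mathcal G$ such that, with probability at least $1-C/N$, every accurate run has*
$$\|Tf^{(m)}-f\|_\mu>\varepsilon\qquad\text{for all }m\ge0 .$$

*(b) Suppose $N/\log N\ge\Lambda^Cp\,m_\varepsilon/\varepsilon^2$. For every $\mu$ and $f\in\mathcal G$, with probability at least $1-C/N$, every accurate run has $\|Tf^{(m_\varepsilon)}-f\|_\mu\le\varepsilon$.*

*Proof.* See Appendix B. ∎

In both theorems, the two parts match up to logarithms whenever $M\ge\varepsilon^{-K}$.

**Corollary 8 (Effective Dimension).** *Fix a class $\mathcal H$ satisfying Assumption 1. For every large $N$, there are $\mu$ and $f\in\mathcal G$ such that, with probability at least $1-C/N$, every accurate run has*
$$\inf_m\|Tf^{(m)}-f\|_\mu^2\ge N^{-2s/(2s+d_\star)}(\log N)^{-C}.$$
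*If $d_\star\ge Ks$, a deterministic stopping time gives squared error at most $N^{-2s/(2s+d_\star)}(\log N)^C$ for every $\mu$ and $f\in\mathcal G$, with the same probability.*

*Proof.* For fixed $p$ we have $M\asymp\varepsilon^{-d_\star/s}$. Apply the two parts of Theorem 7 with $\varepsilon=N^{-s/(2s+d_\star)}(\log N)^{\mp C'}$ for large $C'$. ∎

For example, take $t=1$, $s=2$, $d=55$ and $\tau\ge0.7$. Up to logarithms, one network attains $N^{-4/5}$, while boosting a fixed network attains exactly $N^{-1/8}$. Smoothness alone gives $N^{-4/59}$.

**The Critical Size.** Let $p\asymp P^\alpha$ with $0\le\alpha\le1$. Then
$$pM\asymp P^{\,1+(d/t-1)(1/s-\alpha)_+}.$$
If $\alpha<1/s$, the exponents in both lower bounds grow linearly with $d$. If $\alpha\ge1/s$, the exponents in both upper bounds are independent of $d$. If in addition $(1-\alpha)t/s\ge K$, boosting matches the single network in total size and in sample size, up to logarithms.

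The lower bounds use (W2) only to fit $cp$ points of a finite set while vanishing on the others. They therefore also cover ReLU networks of bounded depth with $O(p)$ weights, and regression trees with $p$ leaves.

The measure in Theorem 7(a) is finitely supported. Our last result shows that the curse also occurs for uniform inputs, for other losses, and after refitting.

**Corollary 9 (Uniform Inputs, Other Losses and Refitting).** *Assume (W1) and $\sup_{\theta,x}\|A_\theta(x)\|\le1$. Let $f$ be the target of Lemma 2. Suppose that $F=\sum_{i<m}A_{\theta^{(i)}}\mathbf w^{(i)}$, computed from any data, satisfies $\|F-f\|_{L^1}\le\varepsilon$. Let $\Gamma$ be the training loss of the zero function minus the infimum of that loss, and let $\lambda>0$.*

*(a) If $F$ comes from trust-region `VPBoost` started at zero, with any twice differentiable convex loss, $\lambda^{(i)}\ge\lambda$ and acceptance threshold $\rho_{\rm accept}>0$, then $m\Gamma\succeq\rho_{\rm accept}\lambda\varepsilon^2M$.*

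*(b) If all learners are trained jointly with penalty $\lambda\sum_i\|\mathbf w^{(i)}\|^2$, and the objective is no larger than at zero, then $m\Gamma\succeq\lambda\varepsilon^2M$.*

*(c) If $F$ comes from least squares `VPBoost` with $\lambda^{(i)}\ge\lambda$ and $\Delta^{(i)}\ge\kappa^2\|r^{(i)}\|^2$ for all $i$, then $\lambda\kappa^2\varepsilon^2M\preceq\|y\|^2$, whatever the value of $m$.*

*Proof.* By (4.1), $\sum_i\|\mathbf w^{(i)}\|\succeq\varepsilon M^{1/2}$.

In (a), the model decrease at a step is $\mathbf w^\top(\frac12\mathbf H+\lambda^{(i)}\mathbf I)\mathbf w\ge\lambda\|\mathbf w\|^2$, where $\mathbf H$ is the positive semidefinite reduced Hessian. Summing over accepted steps gives $\rho_{\rm accept}\lambda\sum_i\|\mathbf w^{(i)}\|^2\le\Gamma$. In (b), $\lambda\sum_i\|\mathbf w^{(i)}\|^2\le\Gamma$ directly. Both claims follow from the Cauchy–Schwarz inequality.

In (c), Lemma 1 gives
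$$\sqrt{2\lambda}\,\|\mathbf w^{(i)}\|\le\sqrt{\Delta^{(i)}}\le\frac{\Delta^{(i)}}{\kappa\|r^{(i)}\|}\le\frac2\kappa\big(\|r^{(i)}\|-\|r^{(i+1)}\|\big)$$
whenever $r^{(i)}\ne0$. Sum over $i$. ∎

The decrease assumed in (c) is what the subspace regularity conditions of Chowdhary et al. (2026) provide. Good constants in those conditions guarantee fast training, and they also prevent the ensemble from ever approximating this target.

## 5 Conclusion

On compositional targets, the price of replacing one network by a boosted ensemble is the factor $\max\{1,P^{1/s}/p\}^{d/t-1}$, paid both in weights and in samples. Small learners can capture the inner functions only locally, and an additive ensemble must learn them again in every region.

Three limitations remain. The upper bounds assume accurate training of each learner and make no claim about its computational cost. They contain the dimension-free term $\varepsilon^{-K}$, so the exact rate is open when $M<\varepsilon^{-K}$. Finally, the constants depend on $d$, as usual in nonparametric rates. Methods that pass features between learners lie outside our lower bounds, and it would be useful to know whether they can avoid the curse with learners of fixed size.

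## Appendix A. Architectures and Concentration

### A.1 Verification of Assumption 1

**Capacity.** A fixed tanh architecture has finite pseudodimension (Karpinski and Macintyre, 1997). Thus (W1) holds with $C_0$ depending on the architecture.

For a fixed piecewise polynomial activation, bounded depth and $O(p)$ weights, each wiring realizes at most $(Cn)^{Cp}$ threshold patterns on $n$ points (Bartlett et al., 2019). There are $e^{O(p\log p)}$ wirings, so their union has pseudodimension $O(p\log p)$. We regard the wiring as part of $\theta$.

**Expressivity.** Let $S$ be tanh or the $k$-th finite difference of $\max\{u,0\}^k$. Then $S$ is bounded and continuous and has distinct limits at $\pm\infty$. It is smooth near some point $u_0$ with $S'(u_0)S''(u_0)\ne0$.

First and second difference quotients of $S$ at $u_0$ converge pointwise to $u$ and $u^2$, and squares give products. An affine image of $S(nu-\sqrt n)$ converges pointwise to $\mathbf 1\{u>0\}$. Every gate is therefore a pointwise limit of continuous subnetworks with $O(1)$ weights per wire.

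By induction over the gates, each circuit is a limit in $\nu$-measure of networks of comparable size and depth. Append the layer $u\mapsto n\big(S(u_0+u/n)-S(u_0)\big)/S'(u_0)$. For fixed $n$ it is bounded, which upgrades the convergence to $L^2(\nu)$. As $n\to\infty$, it tends to the identity uniformly on the range of the circuit.

In a fully connected network, approximate identities carry values across layers. This proves (W2).

### A.2 Concentration for Ensembles

We use two published facts.

**(F1)** (Anthony and Bartlett, 1999, Theorems 12.2 and 18.4.) Let a class of $[0,1]$-valued functions have pseudodimension at most $V\ge1$, and let $\zeta\le1$. Its log covering number at scale $\zeta$ is $O(V\log(2/\zeta))$ in $L^1(\nu)$, for any probability measure $\nu$. It is $O(V\log(2n/\zeta))$ in the supremum norm on any $n$ points.

**(F2)** (Maurer and Pontil, 2009, Theorem 6, applied to $\mathcal U$ and $1-\mathcal U$.) Let $n\ge16$. Suppose a class $\mathcal U$ of $[0,1]$-valued functions has log covering number at most $H$, at scale $1/n$, in the supremum norm on any $2n$ points. Let $\nu_n$ be the empirical measure of $n$ independent draws from $\nu$. With probability at least $1-n^{-2}$,
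$$\Big|\int u\,d\nu-\int u\,d\nu_n\Big|\lesssim\Big(\beta\int u\,d\nu_n\Big)^{1/2}+\beta\quad\text{for all }u\in\mathcal U,\qquad\beta=\frac{H+\log n}n .$$

**Lemma 10 (Ensemble Concentration).** *Assume (W1), let $f\in\mathcal G$, and put $\beta_m=\min\{1,mV\log N/N\}$. With probability at least $1-C/N$, we have $\|\xi\|_N\le2$, and every run satisfies, for all $m\ge1$,*
$$|\langle\xi,U\rangle_N|\lesssim\beta_m^{1/2}\|U\|_N+1/N\qquad\text{for }U\in\{f^{(m)}-f,\ Tf^{(m)}\},\tag{A.1}$$
$$\|Tf^{(m)}-f\|_\mu^2\lesssim\|f^{(m)}-f\|_N^2+\beta_m .\tag{A.2}$$

*Proof.* The bound $\|\xi\|_N\le2$ fails with exponentially small probability. Given this bound, both claims are immediate when $\beta_m=1$. We may therefore assume $\beta_m<1$, and so $m\le N$.

Every learner in a run has $\|h\|_N\le\|y\|_N\le3$. On the sample, it thus equals its truncation $\tilde h$ to $[-3\sqrt N,3\sqrt N]$. Truncation does not increase pseudodimension.

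Let $\mathcal K_m$ be the class of sums of $m$ truncated learners. Cover each summand at scale $1/(mN)$ using (F1). This covers $\mathcal K_m$ at scale $1/N$, on any $2N$ points, with log cardinality $O(mV\log N)$. The same holds for the classes of functions $G-f$, $TG$ and $(TG-f)^2/4$ with $G\in\mathcal K_m$.

Condition on the inputs. For fixed $U$, the variable $\langle\xi,U\rangle_N$ is centered Gaussian with variance $\|U\|_N^2/N$. A union bound over the covers and over $m$ gives (A.1).

Fact (F2) gives (A.2) with $\sum_{i<m}\tilde h^{(i)}$ in place of $f^{(m)}$. These two functions differ only on the $2m$ sets $\{\pm h^{(i)}>3\sqrt N\}$. Each such set belongs to $\mathcal E$ and contains no sample point. By (F2) for $\mathcal E$, their total $\mu$-measure is $O(\beta_m)$, which proves (A.2). ∎

## Appendix B. Proof of Theorem 7

### B.1 Lower Bound

The range of $N$ gives $\log N\asymp\Lambda$. Take $f$ and $\varphi$ from Lemma 2, and put $n=\lfloor N/(32\log N)\rfloor$.

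**Step 1: The input distribution.** Let $\mu$ be the empirical measure of $n$ independent uniform points. Apply (F2) to the three classes of functions $\mathbf 1_E$, $\varphi_+\mathbf 1_E$ and $\varphi_-\mathbf 1_E$ with $E\in\mathcal E$. By Sauer's lemma, we may take $\beta\preceq p/N$. We obtain $|E|\lesssim\mu(E)+\beta$ and, by Lemma 2,
$$\Big|\int_E\varphi\,d\mu\Big|\preceq\big(M^{-1/2}+\beta^{1/2}\big)\big(\mu(E)+\beta\big)^{1/2}.$$
When $\mu(E)<\beta$, the left side is at most $\mu(E)\le(\beta\mu(E))^{1/2}$. So the last factor can be replaced by $\mu(E)^{1/2}$ in all cases.

By Chebyshev's inequality, $\langle f,\varphi\rangle_\mu\ge2\varepsilon$ with probability $1-O(1/n)$. Using Lemma 3, we can therefore fix $n$ distinct points such that
$$\langle f,\varphi\rangle_\mu\ge2\varepsilon,\qquad|\langle h,\varphi\rangle_\mu|\preceq\Big(\frac1M+\frac pN\Big)^{1/2}\|h\|_\mu\quad\text{for all }h\in\mathcal H.\tag{B.1}$$

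**Step 2: The sample.** Let $\bar y$ assign to each of the $n$ points the average of its labels. With probability at least $1-C/N$, the conclusions of Lemma 10 hold together with
$$\mu/2\le\mu_N\le2\mu,\qquad|\bar y|\le2,\qquad\|\bar y\|_N^2\ge\frac n{2N}\succeq1 .$$
The first statement follows from Chernoff's bound. The second follows because each averaged noise variable then has variance at most $1/(16\log N)$. For the third, $N\|\bar y\|_N^2$ is conditionally a noncentral chi-square variable with $n$ degrees of freedom.

Replacing $y$ by $\bar y$ changes neither $\Delta^{(m)}$ nor $c_m$. From now on, $r^{(m)}=\bar y-f^{(m)}$.

**Step 3: Accurate runs fit noise quickly.** The indicator of a point is a circuit of bounded size. By (W2), the closure of $\mathcal H$ contains the restriction of $r^{(i)}$ to any $\min\{n,\lceil cp\rceil\}$ points, extended by zero. Choosing the points that contribute most to $\|r^{(i)}\|_N^2$ gives
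$$\Delta^{(i)}\ge\tau c_i^2\gtrsim\min\{1,p/n\}\,\|r^{(i)}\|_N^2 .$$
For $m\ge1$, the total decrease $D=\|\bar y\|_N^2-\|r^{(m)}\|_N^2$ therefore satisfies
$$D\gtrsim\|\bar y\|_N^2\min\{1,mp/n\}\succeq\min\{1,mp/N\}\succeq\beta_m .\tag{B.2}$$

**Step 4: Small test error forces a small decrease.** Suppose that $u=Tf^{(m)}$ satisfies $\|u-f\|_\mu\le\varepsilon$. Then $m\ge1$ by (B.1), and $\|u\|_N\lesssim\|u\|_\mu\lesssim\varepsilon$.

Write $f^{(m)}=u+v$. The function $v$ is supported on the set $E_*=\{|f^{(m)}|>1\}$, and $\mu_N(E_*)\le\|u\|_N^2\lesssim\varepsilon^2$. Since $|f^{(m)}|\ge|v|$ and $|\bar y|\le2$,
$$\begin{aligned}D&=2\langle\bar y,f^{(m)}\rangle_N-\|f^{(m)}\|_N^2\\&\le2\langle f,u\rangle_N+2\langle\xi,u\rangle_N+4\mu_N(E_*)^{1/2}\|v\|_N-\|v\|_N^2 .\end{aligned}$$
The third term is at most $8\mu_N(E_*)+\frac12\|v\|_N^2$. Using (A.1), (B.2) and $1/N\le\varepsilon^2$, we get
$$D+\tfrac12\|v\|_N^2\lesssim\varepsilon^2+\varepsilon\beta_m^{1/2}\preceq\varepsilon^2+\varepsilon\sqrt D .$$
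Hence $D\preceq\varepsilon^2$ and $\|v\|_N\preceq\varepsilon$. Since $\varepsilon$ is small, (B.2) now gives $m\preceq\varepsilon^2N/p$.

**Step 5: Contradiction.** We have $|\langle v,\varphi\rangle_\mu|\le\|v\|_\mu\,\mu(E_*)^{1/2}\preceq\varepsilon^2$. Combining this with (B.1) and (3.1) gives
$$\varepsilon\le\langle u,\varphi\rangle_\mu\preceq\Big(\frac1M+\frac pN\Big)^{1/2}\sqrt{mD}+\varepsilon^2\preceq\varepsilon^2\Big(\frac N{pM}\Big)^{1/2}+\varepsilon^2 .$$
For small $\varepsilon$, this forces $N\succeq pM/\varepsilon^2$. That contradicts the hypothesis when its constant $C$ is large enough. ∎

### B.2 Upper Bound

Work on the event of Lemma 10. We have
$$e(F)=\|F-f\|_N^2-2\langle\xi,F-f\rangle_N,$$
so $e(0)\le5$.

The functions $F_\rho$ do not depend on the data. For each of the $O(\Lambda)$ relevant values of $\rho$, a Gaussian tail bound gives
$$|\langle\xi,F_\rho-f\rangle_N|\le2\rho\sqrt{\log N/N}\le\rho^2$$
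with probability at least $1-2N^{-2}$. Thus $e(F_\rho)\le3\rho^2$, and Lemma 5 yields $e(f^{(m)})\le\varepsilon^2$ at $m=m_\varepsilon$.

The condition on $N$ ensures $\beta_m\le\varepsilon^2$. By (A.1),
$$\|f^{(m)}-f\|_N^2\lesssim\varepsilon^2+\varepsilon\|f^{(m)}-f\|_N ,$$
so $\|f^{(m)}-f\|_N\lesssim\varepsilon$. Now (A.2) gives $\|Tf^{(m)}-f\|_\mu\le C_1\varepsilon$ for an absolute constant $C_1$. Applying the argument with $\varepsilon/C_1$ in place of $\varepsilon$ completes the proof. ∎

## References

- N. Alon, A. Gonen, E. Hazan and S. Moran. Boosting simple learners. *STOC*, 2021.
- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- A. Barron, A. Cohen, W. Dahmen and R. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.*, 2008.
- P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
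- B. Bauer and M. Kohler. On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Ann. Statist.*, 2019.
- C. de Boor and G. Fix. Spline approximation by quasiinterpolants. *J. Approx. Theory*, 1973.
- A. Chowdhary, E. Newman and D. Verma. Boost like a (Var)Pro: Trust-region gradient boosting via variable projection. arXiv:2603.23658, 2026.
- A. da Cunha, K. G. Larsen and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383, 2026.
- R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 1996.
- D. Elbrächter and P. Petersen. Compositional approximation can strictly outperform superpositional approximation. arXiv:2606.08727, 2026.
- M. Giordano, K. Ray and J. Schmidt-Hieber. On the inability of Gaussian process regression to optimally learn compositional functions. *NeurIPS*, 2022.
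- M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.*, 1997.
- D. Ki and A. Guntuboyina. What functions does XGBoost learn? arXiv:2601.05444, 2026.
- J. Klusowski and J. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
- M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.*, 2021.
- E. Livshits. Rate of convergence of pure greedy algorithms. *Math. Notes*, 2004.
- A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- S. Parkinson, G. Ongie, R. Willett, O. Shamir and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808, 2024.
- J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 2020.
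- S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*, 1963.
- C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- N. Zozoulenko, D. Falkowski, T. Cass and L. Gonon. Gradient regularized Newton boosting trees with global convergence. arXiv:2605.00581, 2026.
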